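# Exact Convergence Rates for Data-Driven Averaging Weights in Kernel Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the weight in an average of the local constant and local linear estimators can be selected. The two-step cross-validated weight is asymptotically normal, and its exact rate is $n^{-1/10}$ whenever the two optimal bandwidths differ. This corrects the rate $n^{-3/10}$ stated by Liu (2011). We then solve the joint selection problem in closed form for nonnegative weights and kernels with a convex profile, when the two bias functions are not proportional and the optimal weight is interior. Under additional smoothness, the jointly cross-validated weight is asymptotically normal at the exact rate $n^{-3/10}$. Finally, with smooth trimming, a plug-in weight attains the rates $n^{-4/13}$, $n^{-8/17}$ and $n^{-1/2}$ when the regression function and the design density have three, four and five derivatives. These rates are minimax under normal errors and a generic nondegeneracy condition.

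Keywords: Cross-validation, Degenerate U-statistic, Kernel regression, Minimax rate, Model averaging.

JEL Classification: C13, C14.

## 1 Introduction

The local constant estimator (Nadaraya, 1964; Watson, 1964) and the local linear estimator (Fan, 1992) have the same asymptotic variance but different biases, and a long line of work combines kernel smoothers. Seifert and Gasser (1996, 2000) shrink the local linear fit toward the local constant fit at a common bandwidth. Related estimators are studied by Cheng, Hall, and Titterington (1997) and Deng, Chu, and Cheng (2001). Henderson and Parmeter (2016) average over kernels, bandwidth selectors and polynomial orders.

The closest earlier work is Liu (2011), who allows separate bandwidths and proposes two-step and joint cross-validation. His Theorem 3 states that the two-step weight is within $O_p(n^{-3/10})$ of its benchmark. For the joint method he conjectures consistency. (We refer throughout to the August 2011 draft and have not compared it with the journal version, Liu, 2018.) More recently, Zhu, Zhang, Wan, and Zou (2023) prove asymptotic optimality of the loss for cross-validated averages of local constant estimators. Chernova, Lavancier, and Rochet (2018) prove oracle efficiency for plug-in averages of density estimators. To our knowledge, no limit law is available for either of Liu's weights.

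This paper makes three contributions.

First, we derive the limit law of the two-step weight. Its exact rate is $n^{-1/10}$ unless the two optimal bandwidths coincide, so Liu's Theorem 3 does not hold as stated.

Second, we analyze joint cross-validation when the two bias functions are not proportional. For kernels with a convex profile and nonnegative weights with an interior optimum, the best choice has equal bandwidths and an explicit weight. We prove the consistency conjecture in this setting, and for unrestricted weights under a stronger condition. With additional smoothness, the weight is asymptotically normal at the rate $n^{-3/10}$. This is much faster than the relative rate $n^{-1/10}$ familiar from cross-validated bandwidths (Härdle, Hall, and Marron, 1988; Li and Racine, 2004). Some restriction is necessary: for the Epanechnikov kernel we determine exactly when the unrestricted benchmark fails to exist.

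Third, with smooth trimming, we construct a weight that converges to Liu's benchmark faster than $n^{-3/10}$, even with only three derivatives. We give a matching lower bound under normal errors and a nondegeneracy condition. This part adapts the theory of quadratic functionals (Bickel and Ritov, 1988; Fan, 1991; Huang and Fan, 1999), from which the exponents and the hypercube argument come. Härdle, Hall, and Marron (1992) pursue the analogous goal for a bandwidth.

Section 2 defines the estimator, and Section 3 studies the benchmarks. Section 4 treats cross-validation, Section 5 treats plug-in weights, and Section 6 concludes. All proofs are in the appendix.

## 2 Model and Estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid with
$$y_i=m(x_i)+e_i,\qquad E(e_i|x_i)=0,\qquad E(e_i^2|x_i)=\sigma^2(x_i).$$
For any function $\phi$, write $\phi_h(u)=\phi(u/h)/h$ and $\dot\phi(u)=-(u\phi(u))'$. The symbol $\dot\phi_h$ means $(\dot\phi)_h$.

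Let $k$ be a kernel. Put $u_j=(x_j-x)/h$ and $T_\ell=n^{-1}\sum_jk_h(x_j-x)u_j^\ell$. The local linear and local constant estimators are
$$\hat m_{ll}(x)=\frac1n\sum_jk_h(x_j-x)\frac{T_2-u_jT_1}{T_0T_2-T_1^2}\,y_j,\qquad \hat m_{lc}(x)=\frac1n\sum_j\frac{k_h(x_j-x)}{T_0}\,y_j. \tag{2.1}$$
They use bandwidths $h_{ll}$ and $h_{lc}$. With $\mu=1-\lambda$, the averaging estimator is
$$\hat m_{lw}=\lambda\hat m_{ll}+\mu\hat m_{lc}.$$

## 3 Asymptotic Properties

**Assumption 1.** $Ee_i^4<\infty$. On a compact interval $\mathcal I$, $x_i$ has a density $f$, the functions $f$ and $\sigma^2$ are positive, and $m''$, $f'$ and $\sigma^2$ are Lipschitz. The trimming function $M\ge0$ is bounded and measurable, and vanishes outside a compact interval $\mathcal W$ in the interior of $\mathcal I$.

**Assumption 2($\nu$).** The kernel is a symmetric density whose support has endpoints $\pm1$. On $\mathbb R$, $k^{(\nu-1)}$ is Lipschitz and $k^{(\nu)}$ has bounded variation.

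We use $\nu=1$, which covers the Epanechnikov kernel, and $\nu=3$, which covers the triweight kernel. Apart from the positivity of $\sigma^2$ and the normalization of the support, these assumptions follow from those of Liu's Theorem 3.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure. A subscript $w$ indicates the weight $w=Mf$. Define
$$\kappa_2=\int u^2k,\quad \upsilon=\|k\|^2,\quad S=\int M\sigma^2,\quad \varphi_1=\frac{\kappa_2m''}2,\quad \varphi_2=\varphi_1+\frac{\kappa_2m'f'}f,$$
$$A=\|\varphi_1\|_w^2,\quad B=\|\varphi_2\|_w^2,\quad C=\langle\varphi_1,\varphi_2\rangle_w,\quad F=A+B-2C.$$

Put $h_n=n^{-1/5}$ and $L=\lambda k_a+\mu k_b$. The leading term of the weighted integrated mean squared error (Liu, 2011, Theorem 2) is $CV_0(\lambda,ah_n,bh_n)=n^{-4/5}R(\lambda,a,b)$, where
$$R(\lambda,a,b)=\|\lambda a^2\varphi_1+\mu b^2\varphi_2\|_w^2+S\|L\|^2.$$

**Assumption 3.** $A$, $B$ and $F$ are positive.

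Assumption 3 says exactly that the two-step benchmark is well defined. The function $c\mapsto zc^4+S\upsilon/c$ has minimizer and minimum
$$c(z)=\{S\upsilon/(4z)\}^{1/5},\qquad \mathcal R(z)=5z^{1/5}(S\upsilon/4)^{4/5}.$$
The separately optimal bandwidths are therefore $c(A)h_n$ and $c(B)h_n$.

Let $\Lambda(a,b)$ minimize $R(\cdot,a,b)$ over $\mathbb R$. The two-step benchmark is $\lambda^o=\Lambda(c(A),c(B))$. Substitution gives
$$\lambda^o=\Gamma(A,B,C):=\frac{\gamma^{1/2}-\eta}{\gamma^{1/2}+\gamma^{-1/2}-2\eta},\quad \gamma=\Big(\frac BA\Big)^{1/5},\quad \eta=\frac C{5\sqrt{AB}}+\frac{4\gamma^{1/2}\langle k_\gamma,k\rangle}{5\upsilon}. \tag{3.1}$$

For the joint problem, define
$$H=\frac{AB-C^2}F,\qquad \lambda^*=\frac{B-C}F,\qquad \theta^*=(\lambda^*,c(H),c(H)).$$
The condition $H>0$ means that $\varphi_1$ and $\varphi_2$ are not proportional. Completing the square gives
$$R(\lambda,c,c)=c^4\{H+F(\lambda-\lambda^*)^2\}+S\upsilon/c. \tag{3.2}$$

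The kernel has a *convex profile* if $k(u)=\bar k(u^2)$ with $\bar k$ convex on $[0,\infty)$. Examples are the kernels proportional to $(1-u^2)_+^p$, $p\ge1$. Finally, set
$$\varrho_k=\inf\{\lambda^2a^4\|L\|^8/\upsilon^4:\lambda>1,\ a,b>0\}.$$
Letting $\lambda\downarrow1$ shows that $\varrho_k\le1$.

**Theorem 1.** *Suppose Assumptions 1, 2(1) and 3 hold, $H>0$, and $k$ has a convex profile.*

*(i) If $C<\min(A,B)$, then $\theta^*$ minimizes $R$ over $[0,1]\times(0,\infty)^2$. The minimum is $\mathcal R(H)$, and every minimizing sequence converges to $\theta^*$.*

*(ii) If $\varrho_kF>\max(A,B)$, the same conclusions hold over $\mathbb R\times(0,\infty)^2$. The Epanechnikov kernel has $\varrho_k=1$, and the triweight kernel has $\varrho_k>1/2$.*

*(iii) For the Epanechnikov kernel,*
$$\inf_{\lambda\in\mathbb R,\ a,b>0}R=\mathcal R\Big(\frac{AB-C^2}{\max(A,B,F)}\Big),$$
*and the infimum is attained if and only if $F\ge\max(A,B)$.*

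The condition in (i) is equivalent to $0<\lambda^*<1$. For example, $m(x)=x^2$ with a truncated standard normal design gives $\varphi_2=(1-2x^2)\varphi_1$. Then (i) applies whenever $\int(2x^2-1)w>0$. In cases (i) and (ii), the common bandwidth used by Seifert and Gasser loses nothing.

The argument of $\mathcal R$ in (iii) is the squared length of the shortest altitude of the triangle with vertices $0,\varphi_1,\varphi_2$. When $F<\max(A,B)$, the target of Liu's consistency conjecture does not exist for this kernel.

## 4 Cross-Validation

A subscript $-i$ indicates that observation $i$ is omitted. Define
$$CV(\lambda,h_{ll},h_{lc})=\frac1n\sum_iM(x_i)\{y_i-\hat m_{lw,-i}(x_i)\}^2.$$
Bandwidths range over $\mathcal H_n=[n^{-\alpha_1},n^{-\alpha_2}]$, for any fixed $0<\alpha_2<1/5<\alpha_1<1$. The criterion is well defined with probability tending to one. On the remaining event, selectors may be defined arbitrarily.

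In the two-step method, $\hat h_{ll}$ minimizes $CV$ at $\lambda=1$, and $\hat h_{lc}$ minimizes it at $\lambda=0$. Then $\hat\lambda$ minimizes $CV(\cdot,\hat h_{ll},\hat h_{lc})$ over $\mathbb R$.

With everything evaluated at $(\lambda,a,b)=(\lambda^o,c(A),c(B))$, set
$$N=\|a^2\varphi_1-b^2\varphi_2\|_w^2+S\|k_a-k_b\|^2,\qquad \beta_1=\frac{\partial_a\Lambda}{10Aa^3},\qquad \beta_2=\frac{\partial_b\Lambda}{10Bb^3},$$
$$g^o=\frac{(k_a-k_b)-L*(k_a-k_b)}N+\beta_1(\dot k_a-k_a*\dot k_a)+\beta_2(\dot k_b-k_b*\dot k_b).$$
Also let $\check k(u)=uk(u)$ and
$$\Omega_1=2\int M^2\sigma^4,\qquad \Omega_2=\int M^2\sigma^2m'^2,\qquad V(c,q)=\Omega_2\,c^{-7}\|q-k*q\|^2.$$

The next assumption is used only for the $n^{-3/10}$ limit laws.

**Assumption 4.** $m'''$ and $f''$ are Lipschitz on $\mathcal I$, and $M\in C^1(\mathbb R)$.

**Theorem 2.** *Suppose Assumptions 1, 2(3) and 3 hold.*

*(i) We have*
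$$n^{1/10}(\hat\lambda-\lambda^o)\to_d\mathcal N(0,\Omega_1\|g^o\|^2).$$
*The variance is positive if and only if $A\ne B$.*

*(ii) If $A=B$ and Assumption 4 holds, then $\lambda^o=1/2$ and*
$$n^{3/10}(\hat\lambda-\lambda^o)\to_d\mathcal N\big(0,V(c(A),\check k/F)\big),$$
*with positive variance.*

Thus $n^{3/10}|\hat\lambda-\lambda^o|\to_p\infty$ whenever the optimal bandwidths differ. A counterexample to Liu's Theorem 3 is $m(x)=x^2$ and $f(x)\propto e^x$ on $[0,1]$, with normal errors and any smooth kernel. Here $\varphi_2=(1+2x)\varphi_1$, so $B>A$.

The discrepancy has two sources. A bandwidth error of order $n^{-3/10}$ enters the weight through a derivative of order $n^{1/5}$. In addition, the noise in the criterion, of order $n^{-9/10}$, must be divided by its curvature, of order $n^{-4/5}$.

In the joint method, $(\tilde\lambda,\tilde h_{ll},\tilde h_{lc})$ minimizes $CV$ over $\mathcal L_n\times\mathcal H_n^2$. We consider two versions:

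- *Nonnegative weights:* $\mathcal L_n=\mathcal L=[0,1]$.
- *Unrestricted weights:* $\mathcal L_n=[-\log n,\log n]$ and $\mathcal L=\mathbb R$.

Write $\tilde\theta=(\tilde\lambda,\tilde h_{ll}/h_n,\tilde h_{lc}/h_n)$.

**Theorem 3.** *Suppose Assumptions 1, 2(1) and 3 hold and $H>0$.*

*(i) $R(\tilde\theta)\to_p\inf_{\mathcal L\times(0,\infty)^2}R$.*

*(ii) Let $k$ have a convex profile. Suppose $C<\min(A,B)$ for nonnegative weights, or $\varrho_kF>\max(A,B)$ for unrestricted weights. Then $\tilde\theta\to_p\theta^*$. If Assumptions 2(3) and 4 also hold, then*
$$n^{3/10}(\tilde\lambda-\lambda^*)\to_d\mathcal N\big(0,V(c(H),q)\big),$$
*where*
$$q(u)=\frac{uk(u)}F+\frac{\upsilon\lambda^*(1-\lambda^*)}{8HJ}\{3uk(u)+u^2k'(u)\},\qquad J=\frac{3\upsilon}8-\frac14\int u^2k'^2 .$$
*Both $J$ and the variance are positive.*

*(iii) Suppose Assumptions 2(3) and 4 hold, and $CV$ is minimized with unrestricted weights subject to $h_{ll}=h_{lc}$. Then the limit law in (ii) holds with $q=\check k/F$. Neither a convex profile nor a further condition on $(A,B,C)$ is needed.*

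At equal bandwidths the two estimators have the same leading stochastic term. The dominant noise in $CV$ therefore affects the common bandwidth but cancels from the weight. The noise that remains comes from the interaction between the errors and the local asymmetry of the design.

## 5 Plug-In Weights

By (3.1), estimating $\lambda^o$ reduces to estimating $(A,B,C)$. Let $p=(f,mf)$. For $r=1,2$ we can write $\varphi_r\sqrt f=\Psi_r(p,p',p'')$ with a known function $\Psi_r$.

Fix $s\in\{3,4,5\}$ and put $t=n^{-2/(4s+1)}$. Let $K$ be a smooth function supported on $[-1,1]$, with integral one and vanishing moments of orders one through five.

Split the sample in half. On half $l\in\{1,2\}$, estimate $p(x)$ by the average $\hat p_l(x)$ of $K_t(x-x_i)(1,y_i)$. Let $\hat\Psi_{r,l}=\Psi_r(\hat p_l,\hat p_l',\hat p_l'')$, and set
$$\bar\lambda=\Gamma\Big(\int M\hat\Psi_{1,1}\hat\Psi_{1,2},\ \int M\hat\Psi_{2,1}\hat\Psi_{2,2},\ \int M\hat\Psi_{1,1}\hat\Psi_{2,2}\Big).$$
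Put $\bar\lambda=0$ if this expression is undefined.

Let $P_0$ satisfy Assumptions 1 and 3, with $m,f\in C^s(\mathcal I)$. Let $\mathcal P_\varepsilon$ consist of the laws satisfying Assumption 1 for which $m$ and $f$ are within $\varepsilon$ of those of $P_0$ in $C^s(\mathcal I)$, and $\sigma^2$ is within $\varepsilon$ uniformly on $\mathcal I$.

**Theorem 4.** *Suppose Assumption 2(1) holds, $M\in C^3(\mathbb R)$, and $\varepsilon>0$ is sufficiently small. Let $r_n=n^{-4/13}$, $n^{-8/17}$ and $n^{-1/2}$ for $s=3$, $4$ and $5$, respectively.*

*(i) $\bar\lambda-\lambda^o=O_p(r_n)$ uniformly over $\mathcal P_\varepsilon$.*

*(ii) Suppose that under $P_0$ the errors are normal and independent of $x_i$, and that $(\partial_A+\partial_B+\partial_C)\Gamma\ne0$. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal P_\varepsilon}P(|T-\lambda^o(P)|\ge cr_n)\ge\tfrac14,$$
*where $T$ ranges over all estimators. For each pair $A\ne B$, the condition on $\Gamma$ fails for at most one value of $C$.*

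All three rates are faster than $n^{-3/10}$. The proof of (i) applies equally to the plug-in estimator of $\lambda^*$.

## 6 Conclusion

The way the averaging weight is selected changes its rate of convergence. Two-step cross-validation generically gives $n^{-1/10}$. Under the conditions of Theorem 3, joint cross-validation reaches its own benchmark at the rate $n^{-3/10}$. Under those of Theorem 4, a plug-in weight attains the minimax rate. We have not obtained the joint limit law for the Epanechnikov kernel, or for the case in which the unrestricted infimum is not attained.

## Appendix

## A Proofs of Theorems

Write $\lesssim$ for an inequality up to a constant. Let $D_h=h\,\partial/\partial h$, so that $D_h\phi_h=\dot\phi_h$. The dot operation preserves parity, and $\int\dot\phi=0$.

Let $\langle u,v\rangle_n=n^{-1}\sum_iM(x_i)u_iv_i$, identifying functions with their values at the $x_i$. Let $\Delta_1(h)$ and $\Delta_2(h)$ have entries $\hat m_{ll,-i}(x_i)-m(x_i)$ and $\hat m_{lc,-i}(x_i)-m(x_i)$. For $p,q\in\{1,2\}$, define
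$$G_{pq}(a,b)=\langle\Delta_p(a)-e,\Delta_q(b)-e\rangle_n-\|e\|_n^2,$$
$$\zeta_{pq}(a,b)=a^2b^2\langle\varphi_p,\varphi_q\rangle_w+n^{-1}S\langle k_a,k_b\rangle,$$
$$\Phi(a,b)=\langle\lambda^*\Delta_1(a)+(1-\lambda^*)\Delta_2(a)-e,\ \Delta_1(b)-\Delta_2(b)\rangle_n.$$
Then
$$CV(\lambda,a,b)-\|e\|_n^2=\lambda^2G_{11}(a,a)+2\lambda\mu G_{12}(a,b)+\mu^2G_{22}(b,b), \tag{A.1}$$
and $CV_0$ is the same expression with $\zeta$ in place of $G$.

For $x_i\in\mathcal W$, put
$$\rho_i(g)=\frac1{nf(x_i)}\sum_{j\ne i}g(x_j-x_i)e_j,\qquad \xi_i(g)=\frac1{nf(x_i)}\sum_{j\ne i}\big\{g(x_j-x_i)-E[g(x_j-x_i)|x_i]\big\}.$$
Finally, let
$$U_n(g)=n^{9/10}\langle e,\rho(g_{h_n})\rangle_n,\qquad Z_n(g)=n^{9/10}\langle e,m'\xi(g_{h_n})\rangle_n.$$

**Proof of Theorem 1.** The function
$$\tau(z)=\langle k_{\sqrt z},k\rangle=\int k(u)\bar k(zu^2)\,du$$
is convex, with $\tau(1)=\upsilon$ and $\tau'(1)=\frac12\int ukk'=-\upsilon/4$. Since $\bar k$ is nonincreasing,
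$$\upsilon(5-z)/4\le\tau(z)\le k(0). \tag{A.2}$$

(i) We adapt the projection argument behind the optimality of the kernel of Epanechnikov (1969). For $\lambda\in[0,1]$, put $c^2=\lambda a^2+\mu b^2$ and $\ell=\lambda a^2/c^2$. By convexity,
$$\langle L,k_c\rangle=c^{-1}\{\lambda\tau(a^2/c^2)+\mu\tau(b^2/c^2)\}\ge\|k_c\|^2.$$
Hence $\|L\|^2\ge\|k_c\|^2+\|L-k_c\|^2$, and so
$$R(\lambda,a,b)\ge R(\ell,c,c)+S\|L-k_c\|^2\ge\mathcal R(H)=R(\theta^*). \tag{A.3}$$

Along a minimizing sequence, (3.2) and (A.3) give $c\to c^*:=c(H)$, $\ell\to\lambda^*$, and $L\to k_{c^*}$ in $L^2$. Take a subsequence on which $\lambda$ converges, and recall that $a^2=c^2\ell/\lambda$ and $b^2=c^2(1-\ell)/\mu$.

If $\lambda$ tends to $0$ or $1$, then $L$ tends to a single kernel with bandwidth below $c^*$. If it tends to an interior point other than $\lambda^*$, then the limit of $L$ gives positive weight to a bandwidth above $c^*$. In either case the support of the limit differs from that of $k_{c^*}$. Thus $\lambda\to\lambda^*$ and $a,b\to c^*$.

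(ii) Let $\lambda>1$ and $c=\upsilon/\|L\|^2$. Minimizing over the coefficient of $\varphi_2$ shows that the bias term of $R$ is at least $\lambda^2a^4HF/B$. Therefore
$$R\ge\varrho_k(HF/B)c^4+S\upsilon/c\ge\mathcal R(\varrho_kHF/B). \tag{A.4}$$
For $\lambda<0$ the same holds with $A$ in place of $B$. Both bounds exceed $\mathcal R(H)$. Also $F>\max(A,B)$ implies $C<\min(A,B)$, so (i) applies.

To bound $\varrho_k$, note that the ratio defining it is invariant under a common rescaling of $a$ and $b$. Take $\lambda a^2=1$, and put $\beta=k(0)/\upsilon-5/4$. By (A.2),
$$\langle L,k\rangle=\lambda\tau(1/\lambda)-(\lambda-1)\tau(b^2)\ge\upsilon\{1-(\lambda-1)\beta\}. \tag{A.5}$$
By Cauchy–Schwarz, the ratio is at least $\{1-(\lambda-1)\beta\}_+^8$.

For the Epanechnikov kernel, $\beta=0$ and $\tau(b^2)<k(0)$. The ratio is then strictly above one, and $\varrho_k=1$.

We also have $\|L\|^2\ge1/(2a)$. For $b\le a$, this follows from $\int L=1$ and the support of $L$. For $b>a$, it follows from $\|L\|\ge\lambda\|k_a\|-(\lambda-1)\|k_b\|\ge\|k_a\|$. The ratio is thus also at least $\lambda^2/(2\upsilon)^4$.

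The triweight kernel has $\upsilon=350/429$ and $\beta=29/320$. The first bound exceeds $0.506$ for $\lambda\le1.9$, and the second exceeds $0.509$ for $\lambda\ge1.9$.

(iii) For $\lambda\in[0,1]$, the inequality $R\ge\mathcal R(H)$ in (A.3) holds whatever the value of $\lambda^*$. Since the ratio is strictly above one, (A.4) gives $R>\mathcal R(HF/B)$ for $\lambda>1$. Likewise $R>\mathcal R(HF/A)$ for $\lambda<0$.

The value $\mathcal R(H)$ is attained at $\theta^*$. The value $\mathcal R(HF/B)$ is approached by taking $a=c(HF/B)$, $\mu=-a^2C/(Bb^2)$ and $b\to\infty$. The value $\mathcal R(HF/A)$ is approached symmetrically. Both assertions follow. ■

**Proof of Theorem 2.** Write $a=c(A)$ and $b=c(B)$. By Lemma 4(i), $G_{pp}(h,h)/\zeta_{pp}(h,h)\to_p1$ uniformly on $\mathcal H_n$. Hence $\hat h_{ll}/h_n\to_pa$ and $\hat h_{lc}/h_n\to_pb$. The first-order conditions therefore hold with probability tending to one.

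(i) At $h=\hat h_{ll}$, a Taylor expansion and Lemma 4(ii) give
$$n^{4/5}D_h\zeta_{11}(h,h)=\{20Aa^4+o_p(1)\}\log\{\hat h_{ll}/(ah_n)\},$$
$$n^{9/10}D_h(G_{11}-\zeta_{11})(h,h)=2U_n(k_a*\dot k_a-\dot k_a)+o_p(1).$$
Consequently,
$$n^{1/10}\log\frac{\hat h_{ll}}{ah_n}=\frac{U_n(\dot k_a-k_a*\dot k_a)}{10Aa^4}+o_p(1), \tag{A.6}$$
and likewise for $\hat h_{lc}$.

Let $\lambda_n=\Lambda(\hat h_{ll}/h_n,\hat h_{lc}/h_n)$. At the selected bandwidths, $CV$ is quadratic in $\lambda$ with leading coefficient $\hat N=n^{-4/5}\{N+o_p(1)\}$. The derivative $\partial_\lambda CV_0$ vanishes at $\lambda_n$. By (A.1) and Lemma 4(ii), at that point
$$\tfrac12n^{9/10}\partial_\lambda CV=U_n\{L*(k_a-k_b)-(k_a-k_b)\}+o_p(1).$$
Now $\hat\lambda-\lambda_n=-\partial_\lambda CV/(2\hat N)$. Expanding $\lambda_n-\lambda^o$ by (A.6) and adding yields
$$n^{1/10}(\hat\lambda-\lambda^o)=U_n(g^o)+o_p(1).$$
Lemma 3 gives the limit.

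If $A=B$, then $a=b$. Moreover $\beta_1+\beta_2=0$, because $\Lambda(c,c)=\lambda^*$ for every $c$. Thus $g^o=0$.

Conversely, suppose $a>b$ and $g^o=0$; the case $a<b$ is symmetric. The support of $y=k_a*k_a$ has right endpoint $2a$. For $x>a+b$,
$$0=g^o(x)=-\lambda^oy(x)/N+\beta_1(xy(x))'/2.$$
If $\beta_1\ne0$, this linear differential equation and $y(2a)=0$ force $y=0$ on $(a+b,2a)$, which is impossible. Hence $\beta_1=0$, and then $\lambda^o=0$. But now $g^o=-k_a*k_b/N$ on $(\max(a,2b),a+b)$, where this function is not identically zero. This is a contradiction.

(ii) Here $\lambda^o=\lambda^*=1/2$, so $G_{11}(h,h)-G_{22}(h,h)=2\Phi(h,h)$. Each bandwidth minimizes its own criterion, and hence
$$2\Phi(\hat h_{ll},\hat h_{ll})\le G_{11}(\hat h_{ll},\hat h_{ll})-G_{22}(\hat h_{lc},\hat h_{lc})\le2\Phi(\hat h_{lc},\hat h_{lc}).$$
The middle expression equals $-2\hat N(\hat\lambda-1/2)$, and $N=a^4F$. Lemma 4(iii), applied to both ends, gives
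$$n^{3/10}(\hat\lambda-1/2)=-a^{-3}F^{-1}Z_n\{(\check k-k*\check k)_a\}+o_p(1).$$
Lemma 3 gives the limit.

Finally, $F>0$ implies $\Omega_2>0$. The Fourier transform of $k$ equals one only at zero, so $q-k*q\ne0$ for every nonzero $q\in L^2$. Thus $V(c,q)>0$ whenever $q\ne0$. ■

**Proof of Theorem 3.** (i) Put $d(h)=h^2+(nh)^{-1/2}$. We claim that
$$\lambda^2d(a)^2+\mu^2d(b)^2\lesssim(1+\lambda^2)\,CV_0(\lambda,a,b). \tag{A.7}$$
For the bias terms, this follows from $H>0$. For the variance terms, note that $\langle k_a,k_b\rangle\le\|k\|_\infty/\max(a,b)$.

If $\max(a/b,b/a)$ exceeds a large constant, this inner product is at most $\|k_a\|\|k_b\|/2$. Then $\|L\|^2\gtrsim\lambda^2/a+\mu^2/b$. Otherwise $a\asymp b$, and $\int L=1$ gives $\|L\|^2\ge1/\{2\max(a,b)\}$. This proves (A.7).

By (A.1), (A.7) and Lemma 4(i), $(CV-\|e\|_n^2)/CV_0\to_p1$ uniformly on the search set. After rescaling, every fixed $\theta\in\mathcal L\times(0,\infty)^2$ eventually belongs to that set. Thus $R(\tilde\theta)\le\{1+o_p(1)\}R(\theta)$, which proves (i).

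(ii) Consistency follows from (i) and Theorem 1. For the limit law, use the smooth coordinates $(c,\ell,t)$ near $\theta^*$ defined by
$$\lambda=\ell+t,\qquad a^2=c^2(1-t/\lambda),\qquad b^2=c^2(1+t/\mu).$$
Then $\lambda a^2=c^2\ell$ and $\mu b^2=c^2(1-\ell)$. The bias term of $R$ is therefore $c^4\{H+F(\ell-\lambda^*)^2\}$.

The map $z\mapsto k_{\sqrt z}$ is twice continuously differentiable in $L^2$. At $c=1$, the linear terms in its Taylor expansion cancel, leaving
$$L=k+\frac{t^2}{2\lambda\mu}\,\partial_z^2k_{\sqrt z}\big|_{z=1}+o(t^2),\qquad \|L\|^2=\upsilon+\frac{\tau''(1)t^2}{\lambda\mu}+o(t^2).$$

Integration by parts gives $\tau''(1)=\frac14\int k(u^2k''-uk')=J$. Also $\tau''(1)=\int k(u)u^4\bar k''(u^2)\,du$. The profile is convex, is positive on $[0,1)$, and satisfies $\bar k(1)=\bar k'(1)=0$. It is therefore not affine on $(0,1)$, and $J>0$.

At $c^*=c(H)$ we have $S\upsilon/c^*=4Hc^{*4}$. The Hessian of $R$ in $(\ell,t)$ at $\theta^*$ is thus
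$$\Sigma=2c^{*4}\operatorname{diag}\Big(F,\ \frac{4HJ}{\upsilon\lambda^*(1-\lambda^*)}\Big).$$

Let $R_n=n^{4/5}(CV-\|e\|_n^2)$, expressed in these coordinates. By Lemma 4(i), its second derivatives converge in probability to those of $R$, uniformly near $\theta^*$. The first-order conditions give
$$0=\nabla_{\ell,t}R_n(\tilde c,\lambda^*,0)+\{\Sigma+o_p(1)\}(\tilde\ell-\lambda^*,\tilde t)^\top. \tag{A.8}$$

At $t=0$, the derivative of $\lambda\Delta_1+\mu\Delta_2$ in $\ell$ is $\Delta_1-\Delta_2$. Since $\partial_t\log a=-1/(2\lambda)$ and $\partial_t\log b=1/(2\mu)$ there, its derivative in $t$ is $(1-D_h/2)(\Delta_1-\Delta_2)$. The gradient in (A.8) is therefore exactly
$$2n^{4/5}\big(\Phi,\ (1-D_b/2)\Phi\big)^\top,$$
evaluated at $(\tilde ch_n,\tilde ch_n)$.

Direct differentiation shows that
$$(1-D_b/2)(b\check k_b)=\tfrac12b\,(3uk+u^2k')_b.$$
Apply Lemma 4(iii), solve (A.8), and add the two coordinates. This gives
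$$n^{3/10}(\tilde\lambda-\lambda^*)=-c^{*-3}Z_n\{(q-k*q)_{c^*}\}+o_p(1).$$
Lemma 3 gives the limit. The variance is positive because $\int uq=\kappa_2/F\ne0$.

(iii) By (3.2), every minimizing sequence with $a=b$ converges to $\theta^*$. The uniform approximation in (i) then gives consistency. Keep $t=0$ and use the first-order condition in $\ell$ alone. The gradient is $2n^{4/5}\Phi$ and the second derivative tends to $2c^{*4}F$, so the last display holds with $q=\check k/F$. ■

**Proof of Theorem 4.** (i) All bounds are uniform over $\mathcal P_\varepsilon$, and norms are taken on $\mathcal W$. Since $\Gamma$ is continuously differentiable near the true value, it suffices to treat its three arguments.

Let $\delta_l=\hat p_l-p$. For $j\le2$, the function $\delta_l^{(j)}$ has pointwise bias $O(t^{s-j})$ and variance $O(n^{-1}t^{-2j-1})$. Since $t^{2s+1}\le n^{-1}$, we have
$$\|\delta_l^{(j)}\|=O_p(n^{-1/2}t^{-j-1/2})=o_p(1).$$
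The inequality $\|u\|_\infty^2\lesssim\|u\|^2+\|u\|\|u'\|$ then gives $\|\delta_l^{(j)}\|_\infty=O_p(n^{-1/2}t^{-j-1})=o_p(1)$ for $j\le1$.

Each $\Psi_r$ is smooth where $f>0$. It is affine in $p''$, with a slope that depends only on $p$. Hence
$$\hat\Psi_{r,l}-\Psi_r=\sum_{j=0}^2c_{rj}^\top\delta_l^{(j)}+O\big(|\delta_l|^2+|\delta_l'|^2+|\delta_l||\delta_l''|\big),$$
with deterministic $c_{rj}$ bounded in $C^{s-2}$. The remainder has $L^2$ norm $O_p(n^{-1}t^{-7/2})$. This is negligible because $n^{-1}t^{-9/2}=t^{2s-4}\le r_n$. Two types of terms remain, which we treat componentwise.

*Linear terms* have the form $\int\chi\delta_l^{(j)}$, with $\chi$ bounded in $C^{s-2}(\mathbb R)$ and supported in $\mathcal W$. The function $z\mapsto\int\chi(x)p^{(j)}(x-z)\,dx$ has $2s-4$ bounded derivatives near zero, since $s-2$ can be placed on each factor. The mean is therefore $O(t^{2s-4})$.

Integration by parts bounds $\int\chi(x)(K_t)^{(j)}(x-x_i)\,dx$ by $O(1+t^{s-4})$. The variance is thus $O\{n^{-1}(1+t^{2s-8})\}$.

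*Bilinear terms* have the form $\int\chi\delta_1^{(j)}\delta_2^{(j')}$, with $\chi$ bounded and supported in $\mathcal W$. Split each factor into its bias and its centered part.

- The product of the biases is $O(t^{2s-4})$.
- Each mixed term has mean zero and variance $O(n^{-1}t^{2s-8})$.
- The product of the centered parts is a degenerate two-sample average. Apart from the responses, its kernel before centering is $O(t^{-5})$ and vanishes unless the two design points are within $2t$. Its variance is $O(n^{-2}t^{-9})$.

Since $n^{-1/2}\le t^s$, all terms are $O_p(t^{2s-4}+n^{-1/2})=O_p(r_n)$.

(ii) Take a nonzero smooth $\chi$ supported in $(0,1)$ with $\int\chi=\int u\chi=0$. In an interval on which $M$ is bounded away from zero, place $\asymp1/t$ disjoint intervals $(z_j,z_j+t)$. Add to the regression function of $P_0$ the perturbation
$$\vartheta(x)=\varepsilon't^s\sum_j\omega_j\chi\{(x-z_j)/t\},$$
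where the $\omega_j$ are independent fair signs. For small $\varepsilon'$, every resulting law lies in $\mathcal P_\varepsilon$.

Both $\varphi_1$ and $\varphi_2$ change by $\kappa_2\vartheta''/2$, and $\varphi_2$ changes additionally by $\kappa_2\vartheta'f'/f$. The quadratic part of the change in each of $A,B,C$ is therefore $z_t+O(t^{2s-3})$. Here $z_t=\|\kappa_2\vartheta''/2\|_w^2\asymp t^{2s-4}$ does not depend on the signs.

The linear parts integrate $\vartheta'$ or $\vartheta''$ against $C^{s-2}$ functions. Both $\chi'$ and $\chi''$ are orthogonal to quadratic polynomials, so each interval contributes $O(t^{2s-3})$. The random sum thus has mean zero and standard deviation $O(t^{2s-7/2})=o(z_t)$. It follows that, as $t\to0$, the change in $\lambda^o$ is
$$z_t\{(\partial_A+\partial_B+\partial_C)\Gamma+o_p(1)\}. \tag{A.9}$$

Given the design, the chi-squared divergence of the mixture from $P_0^n$ is $\prod_j\cosh v_j-1$, where
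$$v_j=\sigma^{-2}\varepsilon'^2t^{2s}\sum_i\chi^2\{(x_i-z_j)/t\}.$$
The Kullback–Leibler divergence is therefore at most
$$E\sum_j\log\cosh v_j\le\tfrac12E\sum_jv_j^2\lesssim\varepsilon'^4n^2t^{4s+1}=\varepsilon'^4.$$
For small $\varepsilon'$, the total variation distance is at most $1/4$.

If an estimator were within $cz_t$ of $\lambda^o$ with probability at least $3/4$ throughout $\mathcal P_\varepsilon$, with $c$ small, then (A.9) would give a test with total error at most $1/2+o(1)$. This is impossible, which proves the bound for $s=3,4$.

For $s=5$, (A.9) supplies one fixed $\vartheta$ that changes $\lambda^o$. Along the path $m+z\vartheta$, the derivative of $\lambda^o$ is then nonzero at some $z_0\in(0,1)$. The laws at $z_0$ and $z_0+c'n^{-1/2}$ have $n$-sample divergence $O(c'^2)$, and their weights differ by order $n^{-1/2}$. The same testing argument applies.

Finally, let $A\ne B$. By (3.1), $(\Gamma-1/2)^{-1}$ is affine in $C$ with slope
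$$-\frac4{5(B-A)}\sum_{j=-2}^2\gamma^j.$$
In the direction $(1,1,1)$, the difference $B-A$ is constant, while $\gamma\ne1$ has a nonzero derivative. The slope therefore has a nonzero derivative. The directional derivative of $(\Gamma-1/2)^{-1}$ is thus a nonconstant affine function of $C$, and it has at most one zero. ■

## B Lemmas

Assumptions 1, 2($\nu$) and 3 are maintained, and $n$ is large. Put
$$\epsilon(h)=\{\log n/(nh)\}^{1/2},\qquad d(h)=h^2+(nh)^{-1/2}.$$

Let $P_n$ be the empirical law of the design. Let $\mathcal E_n$ be the event that $|P_n(I)-P(I)|\le K_0h\epsilon(h)$ for all $h\in\mathcal H_n$ and all intervals $I\subset\mathcal I$ of length at most $2h$. For large $K_0$, we have $P(\mathcal E_n)\to1$. This follows from Bernstein's inequality and a union bound over intervals with endpoints on a grid of mesh $1/n$.

Consider vectors $v_i(h)=v_i^0+\sum_{j\ne i}v_{ij}e_j$ whose coefficients depend only on $h$ and the design. Say that $v$ has *size* $z=z(h)$ if, on $\mathcal E_n$, for $x_i\in\mathcal W$, $0\le r\le\nu$ and almost every $h$,
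$$|D_h^rv_i^0|\lesssim z,\qquad |D_h^rv_{ij}|\lesssim z\,(nh)^{-1/2}\,1\{|x_i-x_j|\le h\}.$$
On $\mathcal E_n$, each window contains $O(nh)$ observations. Conditioning on the design therefore gives
$$E\,1_{\mathcal E_n}\|D_h^rv\|_n^2\lesssim z^2,\qquad E\,1_{\mathcal E_n}\langle e,D_h^rv\rangle_n^2\lesssim z^2/n. \tag{B.1}$$

**Lemma 1.** *For $h\in\mathcal H_n$, the vector $\Delta_p(h)-h^2\varphi_p-\rho(k_h)$ has size $d(h)\{h+(nh)^{-1/2}\}\sqrt{\log n}$. Under Assumption 4 and for $h\asymp h_n$, the vectors*
$$\Delta_1(h)-h^2\varphi_1-\rho(k_h)+h(f'/f)\rho(\check k_h),\qquad \Delta_2(h)-h^2\varphi_2-\rho(k_h)-hm'\xi(\check k_h)$$
*have size $h^4\log n$.*

**Proof.** Work on $\mathcal E_n$ at $x=x_i$, omitting observation $i$. In this proof, every $O(\cdot)$ bound also holds after up to $\nu$ applications of $D_h$. This property is preserved by products, and by reciprocals of quantities bounded away from zero.

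A function $\phi$ of bounded variation supported on $[-1,1]$ is a finite signed mixture of interval indicators. Hence
$$\Big|\frac1n\sum_{j\ne i}\phi_h(x_j-x)-\int\phi_h(z-x)f(z)\,dz\Big|\lesssim\epsilon.$$
Apply this to $u^\ell k$ and its first $\nu$ dotted versions, and expand $f$. This gives
$$T_0=f+O(h^2+\epsilon),\qquad T_1=h\kappa_2f'+O(h^2+\epsilon),$$
$$T_2=\kappa_2f+O(h^2+\epsilon),\qquad T_3=O(h+\epsilon).$$
The local linear and local constant weights in (2.1) are therefore
$$\frac{k_h(x_j-x)}{nf}\Big\{1-hu_j\frac{f'}f+O(h^2+\epsilon)\Big\},\qquad \frac{k_h(x_j-x)}{nf}\{1+O(h^2+\epsilon)\}. \tag{B.2}$$
Expanding $m$ shows that the conditional biases are
$$\frac{h^2m''}2\,\frac{T_2^2-T_1T_3}{T_0T_2-T_1^2}+O(h^3),\qquad hm'\frac{T_1}{T_0}+\frac{h^2m''}2\,\frac{T_2}{T_0}+O(h^3). \tag{B.3}$$
The Taylor remainders of $m$ and $f$ do not depend on $h$, so $D_h$ acts only on the weights that multiply them. Both biases equal $h^2\varphi_p+O(h^3+h\epsilon)$. Together with (B.2), this proves the first assertion.

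Now impose Assumption 4 and $h\asymp h_n$, so that $\epsilon\asymp h^2\sqrt{\log n}$. By (B.2) and the bound on $T_3$, the weighted sums of $u_j^3$ are $O(h)$. The remainders in (B.3) thus improve to $O(h^4)$. By symmetry of $k$,
$$T_1=h\kappa_2f'+f\xi_i(\check k_h)+O(h^3),\qquad \xi_i(\check k_h)=O(\epsilon).$$
The biases become $h^2\varphi_1$ and $h^2\varphi_2+hm'\xi_i(\check k_h)$, up to $O(h^4\log n)$. With (B.2), this proves the second assertion. ■

**Lemma 2.** *Let $\phi$ and $\psi$ be bounded and supported on $[-1,1]$, with $\phi$ even. Let $\chi$ be bounded on $\mathcal W$, and put*
$$\Pi=\langle\rho(\phi_a),\chi\rho(\psi_b)\rangle_n-n^{-1}\langle\phi_a,\psi_b\rangle\int M\chi\sigma^2.$$
*The following orders hold in $L^2(P)$, uniformly in $a,b\in\mathcal H_n$.*

*(a) $\langle\chi,\rho(\psi_b)-e\int\psi\rangle_n=o(n^{-1/2})$. If $\int\psi=0$, then also $\langle\chi,\xi(\psi_b)\rangle_n=o(n^{-1/2})$.*

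*(b) $\langle e,\rho(\psi_b)\rangle_n=O(n^{-1}b^{-1/2})$ and $\Pi=O(n^{-1}(ab)^{-1/4})$.*

*For $a,b\asymp h_n$, the following also hold.*

*(c) If $\psi$ is even and $M\chi\in C^1$, the first expression in (a) is $o(n^{-1/2}h_n)$.*

*(d) Up to $o(n^{-9/10})$, $\Pi$ equals $\langle e,\chi\rho(\phi_a*\psi_b)\rangle_n$, and $\langle\rho(\phi_a),\chi\xi(\psi_b)\rangle_n$ equals $\langle e,\chi\xi(\phi_a*\psi_b)\rangle_n$.*

*(e) If $\psi$ is odd and $g\in\{\psi_b,\phi_a*\psi_b\}$, then $\langle e,\chi\rho(g)\rangle_n=o(n^{-9/10})$.*

**Proof.** Put $\pi=M\chi/f$, extended by zero. Let $\mathcal C_j$ denote multiplication by $e_j$ in the case of $\rho$, and centering with respect to $x_j$ in the case of $\xi$.

For (a) and (c), consider $n^{-2}\sum_{i\ne j}\pi(x_i)\mathcal C_j\psi_b(x_j-x_i)$. Integrating out $x_i$ gives
$$\frac{n-1}{n^2}\sum_j\mathcal C_j\{\psi_b*(M\chi)\}(x_j).$$
The difference is a degenerate U-statistic with second moment $O(n^{-2}b^{-1})$. By continuity of translations in $L^2$, we have $\|\psi_b*(M\chi)-M\chi\int\psi\|=o(1)$. Under the conditions of (c), this norm is $o(b)$. This proves (a) and (c).

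For $Q$ supported in $\mathcal I^2$, let $W(Q)=n^{-2}\sum_{j\ne l}e_j\mathcal C_lQ(x_j,x_l)$. Degeneracy gives
$$EW(Q)^2\lesssim n^{-2}\iint Q^2. \tag{B.4}$$
This proves the first part of (b).

The products in (b) and (d) are triple sums
$$n^{-3}\sum_i\sum_{j,l\ne i}\frac{\pi(x_i)}{f(x_i)}\,\phi_a(x_j-x_i)e_j\ \mathcal C_l\psi_b(x_l-x_i).$$

Consider first the terms with $j=l$. In the case of $\rho$, the Lipschitz property of $\sigma^2f$ shows that their mean is $n^{-1}\langle\phi_a,\psi_b\rangle\int M\chi\sigma^2+O(n^{-1})$. Since $Ee^4<\infty$, the U-statistic variance formula bounds their variance by a constant times
$$n^{-3}\|\phi_a\psi_b\|_1^2+n^{-4}\|\phi_a\psi_b\|^2\lesssim n^{-3}(ab)^{-1}.$$
In the case of $\xi$, these terms are linear in the errors. Conditioning on the design gives second moment $O(n^{-3}b^{-2})$.

For the terms with $j\ne l$, integrating out $x_i$ gives $(1-2/n)W(Q)$, where
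$$Q(x,x')=\int\pi(x+v)\phi_a(v)\psi_b(x'-x-v)\,dv.$$
The difference has mean zero in each of its three observations. Its second moment is therefore $O(n^{-3}(ab)^{-1})$.

Young's inequality gives $\iint Q^2\lesssim1/\max(a,b)$, which with (B.4) proves (b). By Minkowski's inequality, the $L^2$ distance from $Q$ to $\pi(x)(\phi_a*\psi_b)(x'-x)$ is at most
$$\|\phi\|_1\|\psi_b\|\sup_{|v|\le a}\|\pi(\cdot+v)-\pi\|=o(b^{-1/2}).$$
With (B.4), this proves (d).

In (e), $g$ is odd, so the statistic equals
$$n^{-2}\sum_{i<j}\{\pi(x_i)-\pi(x_j)\}g(x_j-x_i)e_ie_j.$$
Its second moment is at most a constant times $n^{-2}\int g(v)^2\|\pi(\cdot+v)-\pi\|^2dv=o(n^{-2}h_n^{-1})$. ■

**Lemma 3.** *For bounded $g$ with compact support, $EU_n(g)^2+EZ_n(g)^2\lesssim\|g\|^2$ and $Z_n(g)\to_d\mathcal N(0,\Omega_2\|g\|^2)$. If $g$ is even, then $U_n(g)\to_d\mathcal N(0,\Omega_1\|g\|^2)$.*

**Proof.** The bound is (B.4). The limiting variances follow by a change of variables and continuity of translations in $L^2$. In $Z_n$, the terms $(i,j)$ and $(j,i)$ are uncorrelated. In $U_n$, their covariance is asymptotically equal to their variance, which gives the factor two in $\Omega_1$.

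We use Theorem 1 of Hall (1984). Let $Y_{ij}$ be a symmetric, degenerate, square-integrable kernel of iid observations $i$ and $j$, which may depend on $n$. Let $\bar Y_{12}$ be the conditional mean of $Y_{13}Y_{23}$ given observations 1 and 2. If
$$\frac{E\bar Y_{12}^2+n^{-1}EY_{12}^4}{(EY_{12}^2)^2}\to0,$$
then the standardized sum $\sum_{i<j}Y_{ij}$ is asymptotically standard normal.

Assume $g\ne0$, and take $Y_{ij}$ to be $h_n$ times the symmetrized summand. Then $EY_{12}^2\asymp h_n$. Let $I_{12}$ indicate that $x_1$ and $x_2$ lie in $\mathcal I$ within a fixed large multiple of $h_n$ of each other. With $E_i=1+|e_i|1\{x_i\in\mathcal I\}$,
$$|Y_{12}|\lesssim E_1E_2(I_{12}+h_n),\qquad |\bar Y_{12}|\lesssim E_1E_2(h_nI_{12}+h_n^2).$$
Thus $EY_{12}^4=O(1)$ and $E\bar Y_{12}^2=O(h_n^3)$. Hall's ratio is $O(h_n+n^{-1}h_n^{-2})$, which tends to zero. ■

**Lemma 4.** *(i) For some $\delta>0$ and all $0\le i,j\le\nu-1$,*
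$$\sup_{a,b\in\mathcal H_n}\frac{|D_a^iD_b^j(G_{pq}-\zeta_{pq})|}{d(a)d(b)}=O_p(n^{-\delta}).$$

*Now let $\nu=3$ and $0\le i,j\le2$. Let random bandwidths satisfy $(\hat a,\hat b)/h_n\to_p(a,b)\in(0,\infty)^2$.*

*(ii) We have*
$$n^{9/10}D_a^iD_b^j(G_{pq}-\zeta_{pq})(\hat a,\hat b)=U_n\{D_a^iD_b^j(k_a*k_b-k_a-k_b)\}+o_p(1).$$

*(iii) Under Assumption 4,*
$$n^{11/10}D_a^iD_b^j\Phi(\hat a,\hat b)=Z_n\{D_a^iD_b^j(b\check k_b-b\,k_a*\check k_b)\}+o_p(1).$$

**Proof.** We first obtain bounds at deterministic bandwidths. They hold in $L^1$ on $\mathcal E_n$, for up to $\nu$ derivatives in each bandwidth. Differentiation replaces $k$ and $\check k$ by bounded functions of the same parity. It replaces $\rho(k_h)-e$ by an expression $\rho(\phi_h)-e\int\phi$. Lemma 2 therefore applies equally to the differentiated terms.

*Step 1: expansion of $G$.* Replace each $\Delta_p(h)$ by $h^2\varphi_p+\rho(k_h)$, which has size $d(h)$. By Lemma 1, (B.1) and Cauchy–Schwarz, the error in $G_{pq}$ is
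$$O\big[d(a)d(b)\{a+b+(na)^{-1/2}+(nb)^{-1/2}\}\sqrt{\log n}\,\big].$$
After the replacement, $G_{pq}$ becomes
$$a^2b^2\langle\varphi_p,\varphi_q\rangle_n+a^2\langle\varphi_p,\rho(k_b)-e\rangle_n+b^2\langle\varphi_q,\rho(k_a)-e\rangle_n+\langle\rho(k_a),\rho(k_b)\rangle_n-\langle e,\rho(k_a+k_b)\rangle_n.$$
The first inner product equals $\langle\varphi_p,\varphi_q\rangle_w+O(n^{-1/2})$.

Since $d(h)\gtrsim n^{-2/5}$, Lemma 2(a,b) gives $G_{pq}-\zeta_{pq}=O\{n^{-2\delta}d(a)d(b)\}$ for some $\delta>0$. For $a,b\asymp h_n$, Lemma 2(a,d) gives
$$G_{pq}-\zeta_{pq}=\langle e,\rho(k_a*k_b-k_a-k_b)\rangle_n+o(n^{-9/10}).$$

*Step 2: expansion of $\Phi$.* Let $a,b\asymp h=h_n$, and note that $n^{-11/10}=h^{11/2}=h^3n^{-1/2}$. Put $\bar\varphi=\lambda^*\varphi_1+(1-\lambda^*)\varphi_2$. By Lemma 1, up to remainders of size $h^4\log n$, the two factors of $\Phi$ are
$$a^2\bar\varphi+\{\rho(k_a)-e\}+v_1\qquad\text{and}\qquad b^2(\varphi_1-\varphi_2)+v_2,$$
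where
$$v_1=-\lambda^*a(f'/f)\rho(\check k_a)+(1-\lambda^*)am'\xi(\check k_a),\qquad v_2=-b(f'/f)\rho(\check k_b)-bm'\xi(\check k_b).$$
Both $v_1$ and $v_2$ have size $h^3\sqrt{\log n}$. The products are bounded as follows.

- By (B.1), $\langle v_1,v_2\rangle_n$ and every product involving a remainder are $O(h^6\log n)$.
- The definition of $\lambda^*$ gives $\langle\bar\varphi,\varphi_1-\varphi_2\rangle_w=0$. Hence $a^2b^2\langle\bar\varphi,\varphi_1-\varphi_2\rangle_n=O(h^4n^{-1/2})$.
- By Lemma 2(a), $a^2\langle\bar\varphi,v_2\rangle_n$ and $b^2\langle v_1,\varphi_1-\varphi_2\rangle_n$ are $o(h^3n^{-1/2})$.
- By Lemma 2(c), $b^2\langle\rho(k_a)-e,\varphi_1-\varphi_2\rangle_n=o(h^3n^{-1/2})$.
- Since $\langle k_a,\check k_b\rangle=0$, Lemma 2(d,e) gives $b\langle\rho(k_a)-e,(f'/f)\rho(\check k_b)\rangle_n=o(n^{-11/10})$.

The only remaining product is $-b\langle\rho(k_a)-e,m'\xi(\check k_b)\rangle_n$. By Lemma 2(d),
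$$\Phi(a,b)=b\,\langle e,m'\xi(\check k_b-k_a*\check k_b)\rangle_n+o(n^{-11/10}).$$

*Step 3: uniformity.* Let $\mathcal Q$ be a rectangle in $(\log a,\log b)$ with side lengths between one and two. The fundamental theorem of calculus gives
$$\sup_{\mathcal Q}|X|\lesssim\sum_{i,j\in\{0,1\}}\iint_{\mathcal Q}|D_a^iD_b^jX|\ d\log a\ d\log b. \tag{B.5}$$
The set $\mathcal H_n^2$ is a union of $O(\log^2n)$ such rectangles, and $d(a)d(b)$ varies by a bounded factor on each. Taking expectations in (B.5) and summing proves (i).

Inequality (B.5) also makes the normalized remainders in Steps 1 and 2 uniformly $o_p(1)$ near the limiting bandwidths.

It remains to evaluate the leading terms at random arguments. Let $X(a,b)$ be the leading term on the right of (ii) or (iii). By (B.4), $D_aX$, $D_bX$ and $D_aD_bX$ are bounded in $L^1$, locally uniformly in $(a,b)$.

An increment of $X$ from the fixed point $(a,b)$ is the sum of two line integrals through that point and one integral of the mixed derivative. Its expected supremum over a neighborhood of radius $r$ is therefore $O(r)$. Letting $r\to0$ proves (ii) and (iii). ■

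## References

Bickel, P. J., and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā, Series A*, 50, 381–393.

Cheng, M.-Y., P. Hall, and D. M. Titterington (1997): "On the Shrinkage of Local Linear Curve Estimators," *Statistics and Computing*, 7, 11–17.

Chernova, O., F. Lavancier, and P. Rochet (2018): "Averaging of Density Kernel Estimators," arXiv:1802.09370.

Deng, W.-S., C.-K. Chu, and M.-Y. Cheng (2001): "A Study of Local Linear Ridge Regression Estimators," *Journal of Statistical Planning and Inference*, 93, 225–238.

Epanechnikov, V. A. (1969): "Non-Parametric Estimation of a Multivariate Probability Density," *Theory of Probability and Its Applications*, 14, 153–158.

Fan, J. (1991): "On the Estimation of Quadratic Functionals," *The Annals of Statistics*, 19, 1273–1294.

——— (1992): "Design-adaptive Nonparametric Regression," *Journal of the American Statistical Association*, 87, 998–1004.

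Hall, P. (1984): "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators," *Journal of Multivariate Analysis*, 14, 1–16.

Härdle, W., P. Hall, and J. S. Marron (1988): "How Far Are Automatically Chosen Regression Smoothing Parameters From Their Optimum?," *Journal of the American Statistical Association*, 83, 86–95.

——— (1992): "Regression Smoothing Parameters That Are Not Far From Their Optimum," *Journal of the American Statistical Association*, 87, 227–233.

Henderson, D. J., and C. F. Parmeter (2016): "Model Averaging Over Nonparametric Estimators," *Advances in Econometrics*, 36, 539–560.

Huang, L.-S., and J. Fan (1999): "Nonparametric Estimation of Quadratic Regression Functionals," *Bernoulli*, 5, 927–949.

Li, Q., and J. Racine (2004): "Cross-Validated Local Linear Nonparametric Regression," *Statistica Sinica*, 14, 485–512.

Liu, C.-A. (2011): "Averaging Estimators for Kernel Regressions," working paper, University of Wisconsin–Madison, August draft.

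——— (2018): "Averaging Estimators for Kernel Regressions," *Economics Letters*, 171, 102–105.

Nadaraya, E. (1964): "On Estimating Regression," *Theory of Probability and Its Applications*, 9, 141–142.

Seifert, B., and T. Gasser (1996): "Finite-Sample Variance of Local Polynomials: Analysis and Solutions," *Journal of the American Statistical Association*, 91, 267–275.

——— (2000): "Data Adaptive Ridging in Local Polynomial Regression," *Journal of Computational and Graphical Statistics*, 9, 338–360.

Watson, G. (1964): "Smooth Regression Analysis," *Sankhyā, Series A*, 26, 359–372.

Zhu, R., X. Zhang, A. T. K. Wan, and G. Zou (2023): "Kernel Averaging Estimators," *Journal of Business & Economic Statistics*, 41, 157–169.
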